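# Nonholonomic Event-Triggered Source Seeking on Single-Peak Fields: Global Practical Convergence with Prescribed Dwell Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper considers a unicycle that turns at a constant rate, probes with its forward velocity, and receives a correction only at event times. Rodrigues, Oliveira and Krstić proved local practical convergence of this vehicle to the fixed source of a quadratic field, for large probing frequencies. We keep the vehicle and its probing signals and replace the gradient filters by a peak detector. With noise-free measurements, the resulting law achieves global practical exponential convergence on every continuous field with one local maximum and connected superlevel sets. The probing frequency and the dwell time are arbitrary, and the field may translate with any speed for which a bound is known. For a fixed source at distance $R$, a second law with bounded corrections brings the center of the probing pattern to any prescribed accuracy with $(1+o(1))\log_2(R/a)$ events in total, where $a$ is the probing radius. No deterministic law with bounded corrections has a smaller leading constant, even on smooth strongly concave fields. If the overshoot is limited to a large factor $M$ on all single-peak fields, the optimal constant becomes $1+\Theta(1/\log M)$.

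**INDEX TERMS** Event-triggered control, source seeking, nonholonomic vehicles, lower bounds.

## I. INTRODUCTION

When a control loop is closed over a shared network, each update of the actuator uses bandwidth. Event-triggered and self-triggered controllers transmit only when a rule calls for it [1]–[3]. Their demand on the network is measured by the minimum time between events, called the dwell time, and by the number of events.

Extremum seeking optimizes an unknown map from output measurements [4]. Event-triggered versions were introduced in [5], and a recent small-gain analysis gives local practical stability for quadratic maps [6].

In source seeking, the input of the map is the position of a vehicle. Unicycles have been driven to a source by tuning the forward velocity [7] or the angular velocity [8], and by hybrid line searches [9]. Among recent results, [10] proves semi-global practical convergence for $C^2$ fields with one stationary point, including slowly moving sources, under continuous high-frequency feedback. The scan-and-move method of [11] tolerates random noise and reaches an $\varepsilon$-stationary point of a $C^3$ field with known derivative bounds in $\mathcal O(\varepsilon^{-2})$ moves.

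The closest work is [12], which holds the correction of the forward-velocity design constant between events. Its main result, [12, Theorem 2], gives existence of solutions, a positive dwell time independent of the probing frequency, and practical exponential convergence. It requires a quadratic field, a fixed source, a small initial error, a large probing frequency, and triggering parameters chosen from bounds on the curvatures. Moving sources appear there only in simulations.

We remove these five requirements for the same vehicle, probing signals and zero-order hold. The field need only be *single-peak*: continuous, with one local maximum and connected superlevel sets.

- Theorem 1 gives global practical exponential convergence for any probing frequency and any prescribed dwell time. The field may translate with a known speed bound. After the initial approach, the number of events is at most proportional to the distance traveled by the source.
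- Theorem 2 treats a fixed source at distance $R$ with bounded corrections. It attains any accuracy with a finite number of events that does not depend on the accuracy and can be made $(1+o(1))\log_2(R/a)$.
- Theorem 3 shows that this leading constant is optimal among deterministic laws with bounded corrections. It also determines, up to a constant factor, how many extra events a bound on the overshoot costs.

To our knowledge, no earlier result for this event-triggered architecture is global, covers nonquadratic or moving fields, or bounds the number of events.

These results concern new correction laws, not the filters of [12]. The laws use noise-free measurements and compute the vehicle's displacement from its own commands. No position sensor is used.

Several ideas are borrowed. Trapping a maximum by examining a separator and keeping the side of the best point goes back to Llewellyn, Tovey and Trick [13]; continuous versions appear in [14], [15]. Enlarging and shrinking a search pattern is standard in direct search [16]. Counting turns as a search cost is studied in [17], and our lower bound uses a resisting oracle in the sense of [18]. The new ingredients are the mesh drawn by the probing motion, a bisection that spends one event per cut, a trigger calibrated on the unknown field, and the sharp event counts.

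*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $Q(c,\sigma):=\{z\in\mathbb R^2:\|z-c\|_\infty\le\sigma\}$. We write $\mathbb N=\{0,1,\dots\}$. The letter $C$ denotes absolute constants.

## II. PROBLEM FORMULATION

### A. Vehicle and Probing Signals

The sensor is at the vehicle's position $p\in\mathbb R^2$. With heading $\theta$, $L:=[\cos\theta,\sin\theta]^\top$ and $L^\perp:=[-\sin\theta,\cos\theta]^\top$, the kinematics are

$$\dot p=vL,\qquad \dot\theta=\omega. \tag{1}$$

As in [12], the initial heading is known and

$$v(t)=a_1\omega_1\cos(\omega_1t)+2L^\top(t)u(t),\qquad \omega(t)=\omega_0, \tag{2}$$

with $a_1,\omega_0>0$. The correction $u\in\mathbb R^2$ is constant on each interval $[t_\kappa,t_{\kappa+1})$, where $0=t_0<t_1<\cdots$ are the event times. We set $t_{\kappa+1}=\infty$ if no event follows $t_\kappa$.

**Assumption 1.** $\omega_1=\mu\omega_0$ for an integer $\mu>3$.

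### B. Source Signal Modeling

A continuous map $G:\mathbb R^2\to\mathbb R$ is *single-peak*, with peak $z^*$, if $z^*$ is a global maximizer, $G$ has no other local maximizer (strict or not), and every nonempty set $\{G>c\}$ is connected.

**Assumption 2.** The measured signal is

$$f(t)=F\big(p(t)-p^*(t)\big), \tag{3}$$

where $p^*(t)$ is the unknown source and $F$ is an unknown single-peak map with peak $0$.

**Assumption 3.** A constant $\nu\ge0$ is known such that $\|p^*(t)-p^*(s)\|\le\nu|t-s|$. A fixed source corresponds to $\nu=0$.

Every continuous map that has a unique local maximizer and tends to its infimum at infinity is single-peak. Indeed, for $c>\inf F$ each component of $\{F>c\}$ is bounded and therefore contains a local maximizer. The remaining superlevel sets are increasing unions of these, or the whole plane. The class includes the quadratics of [12], Gaussians, cones, and fields with curved or spiral ridges.

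### C. Position Estimate and Held Corrections

Let $T:=2\pi/\omega_0$ and $a:=\mu^2a_1/(\mu^2-1)$. The $T$-periodic dither of [12] can be written as

$$S(t)=a\Big[\sin(\omega_1t)L(t)+\tfrac1\mu\cos(\omega_1t)L^\perp(t)\Big]. \tag{4}$$

Then $\|S\|\le a$, and differentiation gives $\dot S=a_1\omega_1\cos(\omega_1t)L$. Hence the center $\hat p:=p-S$ satisfies $\dot{\hat p}=2LL^\top u$.

We place the origin at $\hat p(0)$ and write $R:=\|p^*(0)\|$. In this frame the controller can compute $\hat p(t)$ and $p(t)$ from its past commands.

**Lemma 1** (Motion under a held correction). *While $u$ is constant, $u^\top\hat p$ is nondecreasing and*

$$\hat p(t)=\hat p(t_\kappa)+(t-t_\kappa)u+\xi(t),\qquad \|\xi(t)\|\le\|u\|/\omega_0, \tag{5}$$

*with $\xi(t)=0$ when $t-t_\kappa$ is a multiple of $T$.*

*Proof:* We have $u^\top\dot{\hat p}=2(L^\top u)^2\ge0$. The vector $(2LL^\top-I_2)u$ has norm $\|u\|$ and rotates at the rate $2\omega_0$. Its integral $\xi$ is a chord of a circle of radius $\|u\|/(2\omega_0)$, and it vanishes after each period. ∎

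Fix a desired dwell time $\tau>0$ and define

$$h:=T\max\{16,\lceil\tau/T\rceil\},\qquad r_0:=10(a+46\nu h). \tag{6}$$

A *move* to a waypoint $\zeta$ is one event, at which $u=(\zeta-\hat p(t_\kappa))/h'$ is sent and then held for a time $h'\ge h$ that is a multiple of $T$. By Lemma 1, the move ends with $\hat p=\zeta$. We call $\hat p(t_\kappa)+(t-t_\kappa)u$ the *nominal point*. Since $h\omega_0\ge32\pi>100$, a move of length $l$ satisfies

$$\|p(t)-\text{nominal point}\|\le a+l/100. \tag{7}$$

When $\nu>0$, we always take $h'=h$.

## III. PEAK-BASED LOCALIZATION

### A. The Peak Set

For a single-peak map $G$ and a nonempty compact set $\Gamma$, define the *peak set*

$$Z:=\{z:G(z)\ge\max\nolimits_\Gamma G\}. \tag{8}$$

It contains $z^*$ and every maximizer of $G$ on $\Gamma$, and it can only shrink when $\Gamma$ grows. A bound on its size therefore locates the source relative to the best measured point.

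**Lemma 2** (Structure of the peak set). *Either $Z=\{z^*\}$, or $Z$ is the closure of an open path-connected set $U$ disjoint from $\Gamma$.*

*Proof:* Let $m:=\max_\Gamma G$. If $m=G(z^*)$, then $Z=\{z^*\}$. Otherwise $U:=\{G>m\}$ is nonempty, open and connected, hence path-connected, and it misses $\Gamma$. A point with $G=m$ is not a local maximizer, so it lies in the closure of $U$. ∎

We use the classical crossing lemma [19]: in a closed rectangle, a path joining the left and right sides meets every path joining the bottom and top sides.

**Lemma 3** (Enclosure). *Let $0<\delta<\sigma$. Suppose that, for each of the four lines bounding $Q(g,\sigma)$, the set $\Gamma$ contains a path that stays within $\delta$ of the line and on which the coordinate of $z-g$ along the line takes both values $\pm(\sigma+\delta)$. If $Z$ meets the interior of $Q(g,\sigma-\delta)$, then $Z\subset Q(g,\sigma+\delta)$.*

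*Proof:* Take $g=0$ and suppose the conclusion fails. By Lemma 2, a path disjoint from $\Gamma$ runs from the interior of $Q(0,\sigma-\delta)$ to the exterior of $Q(0,\sigma+\delta)$. Stop it when it first reaches the boundary of the larger square, say on the right side.

After its last visit to the line $x=\sigma-\delta$, the stopped path crosses the rectangle $[\sigma-\delta,\sigma+\delta]\times[-\sigma-\delta,\sigma+\delta]$ from left to right. By hypothesis, $\Gamma$ contains a bottom-to-top crossing of the same rectangle. This contradicts the crossing lemma. ∎

### B. Surveys

A *survey* $(c,r)$, with center $c$ and scale $r\ge r_0$, consists of 36 moves. They visit the endpoints of the 18 segments

$$\{c+[x,\,ir]^\top:|x|\le5r\},\qquad\{c+[ir,\,y]^\top:|y|\le5r\},\qquad i=-4,\dots,4,$$

in a fixed order in which the two endpoints of each segment are consecutive.

Let $\hat t$ be the first time at which $f$ attains its maximum over the survey. Let $g$ be the node of $c+r\mathbb Z^2$ nearest to $p(\hat t)$, with ties broken by a fixed rule. The survey *succeeds* if $g\in Q(c,3r)$ and *fails* otherwise.

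To analyze a survey that starts at time $s$, we freeze the field at that time:

$$G(z):=F(z-p^*(s)),\qquad\gamma(t):=p(t)-p^*(t)+p^*(s),\qquad f(t)=G(\gamma(t)). \tag{9}$$

**Lemma 4** (Outcome of a survey). *Let $Z$ be the peak set of the curve $\gamma$ over the survey.*

(a) *If the survey succeeds, then $p^*(s)\in Z\subset Q(g,1.2r)$.*

(b) *If $\|p^*(s)-c\|_\infty<2.8r$, then the survey succeeds.*

*Proof:* By (6), $a+\|\gamma-p\|\le r/10$ throughout the survey. By (7), $\gamma$ stays within $r/5$ of the nominal point along each of the 18 segments. The corresponding paths thus extend at least $4.8r$ on both sides of $c$.

(a) The point $\gamma(\hat t)$ lies in $Z$ and in $Q(g,0.6r)$. Since $g\in Q(c,3r)$, the four lines bounding $Q(g,r)$ belong to the grid. Apply Lemma 3 with $\sigma=r$ and $\delta=r/5$.

(b) Lemma 3 with center $c$, $\sigma=3r$ and $\delta=r/5$ gives $Z\subset Q(c,3.2r)$. Hence $p(\hat t)\in Q(c,3.3r)$, and its nearest node is in $Q(c,3r)$. ∎

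### C. The Mesh Drawn by the Probing Motion

During a slow move, successive periods of the dither overlap and cut a band into small cells. The nonholonomic constraint gives the slopes of the cell walls exactly.

The *core* of a move is the open rectangle of points whose distance from the line of the move is less than $a/8$, and whose projection lies on the segment at a distance greater than $2a$ from both ends.

**Lemma 5** (Mesh). *Consider a move with $0<d:=\|u\|T\le a/(50\mu)$, and let $\Gamma$ contain the curve $p(t)$ during that move. If a point $z_0\in Z$ lies in the core, then*

$$\|z-z_0\|\le5\mu d\le a/10\qquad\text{for all }z\in Z.$$

*Proof:* Use coordinates $(X,Y)$ with origin at the start of the move and the $X$-axis along $u$. Let $l$ be the length of the move and $\varphi(t)$ the heading relative to $u$.

Extend $p(t)$ to all real $t$ with the same $u$. Then $p(t+T)=p(t)+[d,0]^\top$. By (5), $p(t)$ is within $a+d/(2\pi)<1.5a$ of the nominal point. Therefore every point of the extended curve with $1.5a\le X\le l-1.5a$ belongs to $\Gamma$.

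*Step 1: two arcs.* Between consecutive times with $\omega_1t\in\pi\mathbb Z$, the heading increases by $\pi/\mu$. Choose such a time $\bar t$ with $\varphi(\bar t)\in[\pi/2-\pi/\mu,\ \pi/2)$ modulo $2\pi$, and put

$$I:=\Big[\bar t-\frac{\pi}{3\omega_1},\ \bar t+\frac{\pi}{3\omega_1}\Big],\qquad I':=I+\frac{\pi}{\omega_1}.$$

On $I\cup I'$ we have $|\varphi-\pi/2|\le4\pi/(3\mu)\le\pi/3$, so $\sin\varphi\ge1/2$. Also $|\cos\omega_1t|\ge1/2$, so $|v|\ge a_1\omega_1/2-2\|u\|>0$.

Thus $\dot Y=v\sin\varphi\ne0$, and the two arcs are graphs $X=\alpha(Y)$ and $X=\beta(Y)$ with slope $\cot\varphi$. Every heading on $I'$ exceeds every heading on $I$ by at least $\pi/(3\mu)$. Since $\cot'\le-1$,

$$|\alpha'|\le\sqrt3,\qquad \alpha'-\beta'\ge1/\mu.$$

*Step 2: their height.* By (4), the $Y$-component of $S$ is

$$a\big(\sin\omega_1t\,\sin\varphi+\mu^{-1}\cos\omega_1t\,\cos\varphi\big).$$

At the two ends of $I$, and at those of $I'$, we have $\sin\omega_1t=\pm\sqrt3/2$ with opposite signs, and $|\cos\omega_1t|=1/2$. This component therefore has opposite signs at the two ends, and its modulus is at least $a(\sqrt3/4-\sqrt3/16)>0.32a$. Since $\|\xi\|\le d/(2\pi)<0.01a$, both graphs are defined for $|Y|\le a/4$.

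*Step 3: small cells.* The extended curve contains the graphs of $\alpha+id$ and $\beta+id$ for all $i\in\mathbb Z$. Suppose a path starts in the core, avoids $\Gamma$, and reaches the distance $5\mu d$ from its starting point. Stop it at the first such time.

The stopped path lies in the region $|Y|<a/4$, $1.5a<X<l-1.5a$. On it, the continuous functions $X-\alpha(Y)$ and $X-\beta(Y)$ avoid $d\mathbb Z$, so each varies by less than $d$. Hence $\alpha(Y)-\beta(Y)$ varies by less than $2d$, and $Y$ varies by less than $2\mu d$. The total displacement is then less than

$$\sqrt{1+3}\cdot2\mu d+d\le5\mu d,$$

a contradiction.

Finally, if $Z$ is not a single point, the set $U$ of Lemma 2 has points of the core arbitrarily close to $z_0$. Each of them is joined to every point of $U$ by a path avoiding $\Gamma$. Taking limits proves the claim. ∎

## IV. EVENT-TRIGGERED SOURCE SEEKING CONTROL

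### A. Event-Triggering Mechanism

The law surveys until it has localized the source, measures a threshold, and then sends nothing until the signal stays below that threshold for a whole period. The moves are self-triggered [2], and the rest phase ends by a periodic event trigger [3].

**Definition 1** (Survey-and-rest law). Fix an integer $k\ge1$. All moves last $h$. Start with $(c,r)=(0,r_0)$.

1. *Search.* Run the survey $(c,r)$. If it fails, repeat with $(c,2^kr)$. If it succeeds and $r>r_0$, repeat with $(g,r/2)$. If it succeeds and $r=r_0$, go to 2), keeping its $g$ and $\hat t$.
2. *Calibration.* With eight moves, traverse the four segments of length $10r_0$ that extend the sides of $Q(g,4r_0)$ by $r_0$ at each end. Let $\eta$ be the largest signal measured during the four moves along these segments. Then move to $\hat p(\hat t)$.
3. *Rest.* At the next event $t_\kappa$, send $u=0$ and hold it until

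$$t_{\kappa+1}=\min\Big\{t\in t_\kappa+h+T\mathbb N:\ \max_{[t-T,\,t]}f<\eta\Big\}. \tag{10}$$

If $t_{\kappa+1}<\infty$, return to 1) with $(c,r)=(\hat p(t_{\kappa+1}),2r_0)$.

### B. Convergence and Stability Guarantees

Let $N(t)$ be the number of events in $[0,t]$, and let $\mathcal L(t)$ be the length of the source's path on $[0,t]$. For the analysis only, define

$$\Phi(\sigma):=\sup_{\|z\|_\infty\ge\sigma}F(z),\qquad b:=\operatorname{dist}\big(\{F\ge\Phi(2.4r_0)\},\ \{F\le\Phi(2.6r_0)\}\big). \tag{11}$$

**Theorem 1.** *Consider (1)–(3) with the law of Definition 1, under Assumptions 1–3. For all $a_1,\omega_0,\tau>0$, all integers $k\ge1$, and every initial position, the following holds.*

(a) *The closed-loop solution is unique and defined for all $t\ge0$.*

(b) *The inter-event times satisfy $t_{\kappa+1}-t_\kappa\ge h\ge\tau$.*

(c) *With $\lambda:=(\ln2)/(36h)$, for all $t\ge0$,*

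$$\|p(t)-p^*(t)\|\le12\cdot2^kR\,\min\big\{1,\ 4(R/r_0)^{1/k}e^{-\lambda t}\big\}+60r_0. \tag{12}$$

(d) *The constant $b$ is positive, and*

$$N(t)\le72\big(k+1+\log_2(1+R/r_0)\big)+82\,\mathcal L(t)/b. \tag{13}$$

*In particular, a fixed source causes only finitely many events.*

*Proof:* Every correction is held for at least $h$, the velocity in (1) depends only on $t$ and $u$, and $f$ is continuous. This proves (a) and (b). For (c) and (d), we treat the search and the rest phase separately.

*Part A (search). Step A1: growth.* Number the surveys $j=0,1,\dots$, and let $J$ be the first successful one. For $j\le J$, the center is $0$ and the scale is $r_j=2^{kj}r_0$.

The source travels at most $r_0/10$ during each survey. If survey $j$ fails, Lemma 4(b) gives $2.8r_j\le R+jr_0/10\le R+r_j/10$. Thus

$$R\ge2.7r_j\qquad\text{for }j<J. \tag{14}$$

It follows that $J<\infty$ and

$$r_J\le\max\{r_0,\ 2^kR/2.7\},\qquad kJ\le k+\log_2(1+R/r_0). \tag{15}$$

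*Step A2: halving.* At the end of a successful survey, Lemma 4(a) gives $\|p^*-g\|_\infty\le1.3r<2.8(r/2)$. By Lemma 4(b), the next survey also succeeds. The first search therefore consists of $J+1+kJ$ surveys.

*Step A3: error during a survey.* Every survey $(c,r)$ starts with $\hat p\in Q(c,16r)$. This is clear at $t=0$, after a failure and after a rest. After a success, it follows because the previous waypoints lie in $Q(g,8r_{\rm prev})$ and $r_{\rm prev}=2r$. Hence all nominal points lie in $Q(c,16r)$, and all moves are shorter than $30r$.

If the survey succeeds, the source starts in $Q(c,4.2r)$, and (7) gives

$$\|p(t)-p^*(t)\|\le(20.2\sqrt2+0.4)r<30r.$$

For a failed survey $j<J$, (7) and (14) give

$$\|p(t)-p^*(t)\|\le(16\sqrt2+0.4)r_j+R+(j+1)r_0/10\le10R.$$

*Part B (calibration and rest). Step B1: $b>0$.* Let $0<\sigma_1<\sigma_2$, and let $m$ be the maximum of $F$ on the boundary of $Q(0,\sigma_2)$. The connected set $\{F>m\}$ contains $0$ and misses that boundary, so it lies inside the square. Hence $\Phi(\sigma_2)=m$.

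By Lemma 2, this set has points arbitrarily close to the boundary, so $\Phi(\sigma_1)>m$. The two sets in (11) are therefore disjoint. Both are closed, and the first is contained in $Q(0,2.6r_0)$. Thus $b>0$.

*Step B2: the threshold.* Let $s$ be the start of the survey that precedes a calibration, and use (9). The calibration ends at $s+45h$, so the estimate $a+\|\gamma-p\|\le r_0/10$ remains valid. We claim that

$$\eta\le\Phi(2.6r_0)<\Phi(2.4r_0)\le f(\hat t),\qquad\{F\ge\eta\}\subset Q(0,5.4r_0). \tag{16}$$

By Lemma 4(a),

$$\{G\ge f(\hat t)\}\subset Q(g,1.2r_0)\subset Q(p^*(s),2.4r_0).$$

Continuity then gives $\Phi(2.4r_0)\le f(\hat t)$.

Along the four calibration segments, $\gamma$ stays within $r_0/5$ of the nominal point. Therefore $\|\gamma-p^*(s)\|_\infty\ge3.8r_0-1.2r_0$, which gives $\eta\le\Phi(2.6r_0)$. Lemma 3, applied to these four paths with $\sigma=4r_0$ and $\delta=r_0/5$, gives

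$$\{G\ge\eta\}\subset Q(g,4.2r_0)\subset Q(p^*(s),5.4r_0).$$

This proves (16). The nominal points of the calibration lie in $Q(g,8r_0)$, so (7) bounds the error during it by $30r_0$.

*Step B3: error at rest.* Let $t\in[t_\kappa,t_{\kappa+1}]$ belong to a rest phase. There is a time $t'\in[t-46h,\,t]$ with $\hat p(t')=\hat p(t)$ and $f(t')\ge\eta$. If $t\le t_\kappa+h$, take $t'=\hat t$. Otherwise, the last test in (10) strictly before $t$ did not trigger, and it provides $t'\in[t-2T,\,t]$.

By (16),

$$\|\hat p(t)-p^*(t)\|_\infty\le5.4r_0+a+46\nu h=5.5r_0.$$

So the error at rest is below $8r_0$. Since $5.5r_0<2.8(2r_0)$, the survey that follows a rest succeeds. By Steps A2 and A3, every later search consists of two surveys, with error at most $60r_0$.

*Step B4: a rest ends only if the source moves.* Suppose $t_{\kappa+1}<\infty$ in (10). Choose $t''\in[t_{\kappa+1}-T,\ t_{\kappa+1}]$ with $t''-\hat t\in T\mathbb Z$. Then $p(t'')=p(\hat t)$, while (16) gives

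$$f(t'')<\Phi(2.6r_0),\qquad f(\hat t)\ge\Phi(2.4r_0).$$

By (3) and (11), $\|p^*(t'')-p^*(\hat t)\|\ge b$. The intervals $[\hat t,t'']$ of different rests do not overlap. Hence at most $\mathcal L(t)/b$ rests end by time $t$.

*Conclusion of the proof.* After the first search, the error is at most $60r_0$. If $J=0$, it is at most $30r_0$ during that search.

If $J\ge1$, Step A3 and (15) bound the error during survey $j$ of the first search by $12\cdot2^kR\min\{1,2^{J-j}\}$. During that survey $t\le36h(j+1)$, so $2^{-j}\le2e^{-\lambda t}$. Moreover, (14) gives $2^J\le2(R/r_0)^{1/k}$. This proves (12).

Up to and including the start of the first rest, there are $36(J+1+kJ)+10$ events. Each rest that ends adds $72+10$ events. Since $J+kJ\le2kJ$, (15) and Step B4 give (13). ∎

**Remark 1** (Comparison with [12]). The residual in (12) is $\mathcal O(a+\nu\tau+\nu/\omega_0)$, and neither this residual nor the rate depends on $F$. For a quadratic field with extreme curvatures $f_{\min}\le f_{\max}$, comparing its elliptic level sets gives $b\ge(r_0/5)\sqrt{f_{\min}/f_{\max}}$.

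The initial error allowed by [12, Theorem 2] is at most a radius $\rho$. In the notation of that paper,

$$\rho\le\frac1{16\alpha_2C_N},\qquad\alpha_2\ge18\gamma_2\ge\frac{18}{\omega_l\|H^*\|},\qquad C_N\ge\frac{2\omega_l\|H^*\|(\mu^2-1)}{a_1(\mu^2+1)},$$

where the bound on $\gamma_2$ follows from the off-diagonal entries of $\bar P$. Hence $\rho<a_1/500$, although the simulations in [12] converge from much farther away. Theorem 1 places no restriction on $R$.

## V. NUMBER OF EVENTS FOR A FIXED SOURCE

In this section $\nu=0$, so $r_0=10a$ and $\gamma=p$.

### A. Bisection with One Event per Cut

Halving a search square costs a whole survey. Lemma 5 allows a cheaper method: it suffices to narrow the search region in one direction until it fits in the core of a move. Each new cut must start where the previous one ended, so the vehicle turns far from the region, which keeps consecutive cuts nearly parallel.

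**Definition 2** (Bisection law). Fix a bound $V>0$ on the correction, an accuracy $\varepsilon>0$ and an integer $k\ge1$. Put

$$V_0:=\min\Big\{V,\frac{a}{50\mu T}\Big\},\qquad V_\varepsilon:=\min\Big\{V_0,\frac{\varepsilon}{5\mu T}\Big\}.$$

Each move lasts the smallest multiple of $T$ that is at least $h$ and gives $\|u\|\le V_0$.

1. *Search.* Run the search of Definition 1. When the first success occurs, at scale $r_J$, set $n:=9+\log_2(r_J/r_0)$. Stop at the first successful survey whose scale satisfies $r\le\max\{r_0,\ r_J/n^2\}$. Shift the origin to its node $g$. From now on, $q=[q_1,q_2]^\top$ is the first position at which the largest signal since the start of that survey was measured.

2. *Cuts.* Put $w_0:=1.2r$, $x_i:=(-1)^inw_0$ and $\ell_0(x):=0$, and move to $[-x_0,0]^\top$. For $i=0,1,\dots$, move along the graph of $\ell_i$ to the abscissa $x_i$. If $q$ is then at a distance less than $a/8$ from this graph, go to 3). Otherwise, let $\varsigma_i$ be the sign of $q_2-\ell_i(q_1)$, and set

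$$\ell_{i+1}(x):=\ell_i(x)+\varsigma_i\frac{w_i}2\Big(1-\frac x{x_i}\Big),\qquad w_{i+1}:=\frac{w_i}2\Big(1+\frac1n\Big). \tag{17}$$

3. *Final scan.* Let $\bar q$ be the current $q$. Move to $\bar q-[3a,0]^\top$, and then to $\bar q+[3a,0]^\top$ with $V_\varepsilon$ in place of $V_0$. Move to the updated $q$ and send $u=0$. No further event occurs.

Since $\ell_{i+1}(x_i)=\ell_i(x_i)$, each cut is a single move.

### B. Upper Bound

**Theorem 2.** *Consider (1)–(3) with a fixed source and the law of Definition 2, under Assumptions 1 and 2. Let $\Lambda:=\log_2(1+R/a)$. For all $a_1,\omega_0,\tau,V,\varepsilon>0$, all integers $k\ge1$, and every initial position, the following holds.*

(a) *The inter-event times are at least $\tau$. For all $t\ge0$, $\|u(t)\|\le V$ and $\|p(t)-p^*\|\le12\cdot2^kR+300a$.*

(b) *The total number $N$ of events satisfies*

$$N\le\Big(1+\frac{36}k\Big)\Lambda+72\log_2(\Lambda+k+9)+k+123. \tag{18}$$

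(c) *The last event occurs at a time*

$$t_f\le Nh+C(2^kR+a)/V_0+30\mu aT/\varepsilon.$$

*For all $t\ge t_f$, $\|\hat p(t)-p^*\|\le\varepsilon$ and $\|p(t)-p^*\|\le a+\varepsilon$.*

(d) *Suppose instead that the $j$-th failure multiplies the scale by $2^j$, $j=1,2,\dots$. Then the dwell time, the bound on $u$ and the final accuracy are unchanged, and*

$$N\le\Lambda+C(1+\sqrt\Lambda).$$

*Proof:* When $\nu=0$, Steps A1–A3 in the proof of Theorem 1 do not depend on the moves lasting exactly $h$. They therefore apply to the present search.

*Part A (cuts and final scan).* This part uses only that the last survey succeeded, that $n\ge9$, and that $r_0\le r\le2^{n-9}r_0$. Let $Z$ be the peak set of the curve $p$ since the start of that survey. It contains $q$ and $p^*$, it shrinks with time, and $Z\subset Q(0,w_0)$ by Lemma 4.

*Step A1: invariant.* We show that, before cut $i$,

$$|x|\le w_0\quad\text{and}\quad|y-\ell_i(x)|\le w_i\qquad\text{for all }[x,y]^\top\in Z. \tag{19}$$

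This holds for $i=0$. Assume it for $i$, and consider the situation after cut $i$. The ends of the cut have abscissas $\pm nw_0$, and $(n-1)w_0-a/8>2a$. Hence every point of $Z$ at a distance less than $a/8$ from the cut lies in its core.

If $q$ is such a point, Lemma 5 gives

$$\|p^*-q\|\le a/10. \tag{20}$$

Otherwise, $Z$ does not meet the line of the cut, because Lemma 5 would place $q$ within $a/10$ of any common point. Since $Z$ is connected, it lies on the same side as $q$. Thus $0\le\varsigma_i(y-\ell_i(x))\le w_i$ on $Z$, and (17) gives

$$|y-\ell_{i+1}(x)|\le\frac{w_i}2+\frac{w_i}2\,\frac{|x|}{nw_0}\le w_{i+1}.$$

*Step A2: termination.* For $i\le n$, we have $w_i\le e\,2^{-i}w_0$. In particular,

$$w_n\le1.2e\,r_0/512<a/8.$$

By (19), the cuts end no later than $i=n$, and (20) then holds.

*Step A3: accuracy.* By (20), $p^*$ lies in the core of the slow move of the final scan. For that move $5\mu d\le\varepsilon$. Lemma 5 with $z_0=p^*$ shows that the updated $q$ is within $\varepsilon$ of $p^*$. After the last event, $\hat p=q$.

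*Step A4: cost.* The cuts and the final scan use at most $1+(n+1)+4=n+6$ events.

For $|x|\le nw_0$, (17) gives $|\ell_i(x)|\le\sum_{j<i}w_j\le2ew_0\le nw_0$. The last survey ends in $Q(0,8r)$, and the waypoints of the final scan lie in $Q(0,1.5r)$. Hence all nominal points lie in $Q(0,nw_0)$, and each move is shorter than $4nr$. By (5), the error is at most $1.2\sqrt2(n+1)r+2a\le2nr$.

*Part B (totals).* After the first success, there are at most $\lceil2\log_2n\rceil$ further surveys. Therefore

$$N\le36(J+2+2\log_2n)+n+6. \tag{21}$$

Here $n=9+kJ$, and $kJ\le k+\Lambda$ by (15). Substitution gives (18).

Either $r\le r_J/n^2$, or $r=r_0=2^{9-n}r_J$. In both cases $n^2r\le81r_J$ and $nr\le9r_J$. The error is thus always at most $\max\{10R,30r_J\}$. Together with (15), this proves (a).

The scales of all surveys sum to at most $3r_J$. The remaining moves have total length at most $4nr(n+5)\le Cr_J$. Each move lasts at most $h$ plus its length divided by its speed limit, and the slow move has length $6a$. This proves (c).

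For (d), $r_j=2^{j(j+1)/2}r_0$, and (14) gives $J(J-1)/2\le\Lambda$. Hence $J\le1+\sqrt{2\Lambda}$ and $n\le9+\Lambda+J$. Part A and (21) are unchanged, and the claim follows. ∎

The two designs can be combined to obtain the exponential estimate and the small residual together.

**Corollary 1.** *Let Assumptions 1 and 2 hold with a fixed source. Run the search of Definition 1, followed by stages 2) and 3) of Definition 2 with $r=r_0$, $n=9$ and the origin shifted to $g$. Then (a)–(c) of Theorem 1 hold. At most 15 events follow the search, and $\|p(t)-p^*\|\le a+\varepsilon$ after the last one.*

*Proof:* Part A above applies and bounds the error in the last two stages by $18r_0$. ∎

### C. Lower Bounds

A deterministic law is *admissible* if it has two properties:

- Whether $t$ is an event time, and the value then sent, depend only on $f$ restricted to $[0,t]$.
- For every fixed single-peak field, the events do not accumulate in finite time.

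Induction over the events gives the following *indistinguishability property*. If two fields agree on the curve $p([0,t])$ generated by one of them, then the two runs agree on $[0,t]$, including any value sent at time $t$.

Let $\mathcal C$ be the class of $C^\infty$ fields whose Hessian lies between two negative multiples of the identity, which may depend on the field. These fields are single-peak. A field is *round* on a closed disc with center $z_0$ if it equals $c_0-c_1\|z-z_0\|^2$ there, with $c_1>0$. The source of such a field in $\mathcal C$ is $z_0$.

**Lemma 6** (Hiding the source). *Let $G\in\mathcal C$ be round on $D$, and let $D'$ be a closed disc in the interior of $D$. Then some $G'\in\mathcal C$ is round on $D'$ and equals $G$ outside $D$.*

*Proof:* The field $G$ is constant on $\partial D$ and strictly larger on $D'$. Hence there are $\delta>0$ and a sufficiently flat concave paraboloid $P$, centered at the center of $D'$, with

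$$P\le G-\delta\ \text{ on }D',\qquad P\ge G+2\delta\ \text{ on }\partial D.$$

Take a smooth convex function $\chi$ with $\chi(s)=|s|$ for $|s|\ge\delta$. Define $G':=\frac12\big(G+P-\chi(G-P)\big)$ on $D$, and $G':=G$ elsewhere. Then $G'=P$ on $D'$ and $G'=G$ near $\partial D$.

Since $|\chi'|\le1$ and $\chi''\ge0$, the Hessian of $G'$ on $D$ is a convex combination of the Hessians of $G$ and $P$, minus a bounded positive semidefinite matrix. Thus $G'\in\mathcal C$. ∎

Let $N_\varrho$ be the number of events before the vehicle first comes within distance $\varrho>0$ of the source. Set $N_\varrho=\infty$ if it never does. In the next theorem, $R$ is an upper bound on the initial distance.

**Theorem 3.** *Consider (1)–(2) under Assumption 1, with an admissible law and fixed sources.*

(a) *Suppose $\|u\|\le V$ in every run, and put $w:=a+V/\omega_0$. For every $R\ge4(\varrho+2w)$, there is a field in $\mathcal C$ with $R/2\le\|p^*\|\le R$ for which*

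$$N_\varrho\ge\log_2\frac R{\varrho+2w}-2.$$

(b) *Suppose in addition that, for some $M\ge1$ and $B\ge0$,*

$$\|p(t)-p^*\|\le M\|p^*\|+B\quad\text{for all }t\ge0\text{ and all single-peak fields.} \tag{22}$$

*If also $R\ge14a+2B$, the field can be chosen so that*

$$N_\varrho\ge\log_2\frac R{\varrho+2w}+\frac1{\log_2(M+1)}\log_2\frac R{14a+2B}-3.$$

(c) *Suppose the law has a dwell time $\tau>0$, with no bound imposed on $u$. Then there are no constants $M,B,\lambda>0$ such that $\|p(t)-p^*\|\le Me^{-\lambda t}\|p^*\|+B$ for all $t\ge0$ and all single-peak fields.*

*Proof:* Fix $z_0$ with $\|z_0\|=3R/4$. Let $G_0(z):=-\|z-z_0\|^2$, and let $D_0$ be the closed disc of radius $R/4$ about $z_0$. A curve that stays in $\{\|z\|<R/2\}$ avoids $D_0$.

*Part A (one event per halving).* Suppose $G_i\in\mathcal C$ is round on a disc $D_i$ of radius $\sigma_i>2w$, and its run avoids $D_i$ on $[0,t_\kappa]$. Consider the line through $\hat p(t_\kappa)$ in the direction $u(t_\kappa)$, or any line through that point if $u(t_\kappa)=0$.

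Shift the center of $D_i$ by $(\sigma_i+w)/2$ perpendicularly away from this line. Let $D_{i+1}$ be the closed disc about the new center with radius

$$\sigma_{i+1}:=\sigma_i/2-w.$$

It lies in the interior of $D_i$, and its distance from the line is at least $3w/2$. Lemma 6 gives a field $G_{i+1}$ that is round on $D_{i+1}$ and equals $G_i$ outside $D_i$.

By indistinguishability, the two runs agree on $[0,t_\kappa]$ and send the same value at $t_\kappa$. By (5), the new run stays within $w$ of the line until its next event. It therefore avoids $D_{i+1}$ on $[0,t_{\kappa+1}]$.

The radii satisfy $\sigma_i+2w=2^{-i}(R/4+2w)$. Hence $\sigma_i>\varrho$ for all

$$i\le m:=\Big\lfloor\log_2\frac R{4(\varrho+2w)}\Big\rfloor.$$

If the run of $G_0$ avoids $D_0$ on $[0,t_{\kappa_0}]$, then $m$ steps produce a field with

$$N_\varrho\ge\kappa_0+m+1. \tag{23}$$

If at some stage there is no next event, the vehicle avoids the current disc forever, and $N_\varrho=\infty$. Since $\|p(0)\|\le a<R/2$, we may take $\kappa_0=0$. This proves (a).

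*Part B (limited overshoot slows the departure).* Assume (22); this part does not use the bound on $u$. Put

$$R_\kappa:=(M+1)^\kappa(7a+B)-(6a+B),\qquad\kappa_0:=\Big\lfloor\log_{M+1}\frac R{14a+2B}\Big\rfloor.$$

Then $R_0=a$, and $R_\kappa<R/2$ for $\kappa\le\kappa_0$. Since $M\ge1$,

$$(M+1)(R_\kappa+3a)+B\le R_{\kappa+1}. \tag{24}$$

We show by induction that, under $G_0$, $\|p\|\le R_\kappa$ on $[0,t_\kappa]$ for $\kappa\le\kappa_0$. Suppose this holds for some $\kappa<\kappa_0$ and fails for $\kappa+1$. Choose $t\in[t_\kappa,t_{\kappa+1}]$ such that $\|p(t)\|>R_{\kappa+1}$ while $\Gamma:=p([0,t])$ still lies in $\{\|z\|<R/2\}$.

Let $\hat u$ be the unit vector along $u(t_\kappa)$, chosen arbitrarily if $u(t_\kappa)=0$. By Lemma 1, $\hat u^\top z\ge-R_\kappa-2a$ on $\Gamma$. The ray that starts at

$$z':=-(R_\kappa+3a)\hat u$$

in the direction $-\hat u$ therefore misses $\Gamma$. It meets the connected set $\{\|z\|\ge R/2\}$, which contains $z_0$. So $z'$ and $z_0$ lie in the same component of $\mathbb R^2\setminus\Gamma$.

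Join these two points by a finite chain of overlapping open discs disjoint from $\Gamma$. Any point of an open disc can be carried to any other by a homeomorphism of the plane that is the identity outside the disc. Composing such maps gives a homeomorphism $H$ that fixes $\Gamma$ pointwise and satisfies $H(z')=z_0$.

The field $G_0\circ H$ is single-peak, has its source at $z'$, and agrees with $G_0$ on $\Gamma$. By indistinguishability, (22) and (24),

$$\|p(t)\|\le(M+1)\|z'\|+B\le R_{\kappa+1},$$

a contradiction. Thus the run of $G_0$ avoids $D_0$ on $[0,t_{\kappa_0}]$, and (23) proves (b).

For (c), the proposed estimate implies (22), after increasing $M$ to $1$ if necessary. Under $G_0$, Part B keeps the error above $R/4$ until the time $t_{\kappa_0}\ge\kappa_0\tau$. Hence

$$R/4\le MRe^{-\lambda\kappa_0\tau}+B.$$

This fails for large $R$, because $\kappa_0\to\infty$. ∎

**Remark 2** (Sharpness). Take $\varrho=a+\varepsilon$ and let $R\to\infty$. Theorems 2(d) and 3(a) show that the optimal worst-case number of events, among admissible laws with bounded corrections, is $(1+o(1))\log_2(R/a)$. The leading constant is the same for smooth strongly concave fields as for all single-peak fields.

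Under (22) with $M=12\cdot2^k$ and $B=300a$, Theorems 2 and 3(b) place the optimal constant between $1+1/(k+4)$ and $1+36/k$. It is therefore $1+\Theta(1/\log M)$. Theorem 3(c) shows that the factor $(R/r_0)^{1/k}$ in (12) cannot be replaced by a constant.

The fields constructed in the proof are in general not quadratic, and no common bound is imposed on their condition numbers. We make no optimality claim for those smaller classes.

## VI. NUMERICAL EXAMPLE

We evaluate the guarantees for the fixed-source data of [12]; no simulation is involved. There, $\mu=5$, $a_1=0.1$ m, $\omega_0=20$ rad/s, and the source is displaced by $[2,2]^\top$ m from the vehicle.

With $\tau=5$ s, we get $h\approx5.03$ s and $r_0\approx1.04$ m. Since $\|p^*\|_\infty<2.8r_0$, the first survey succeeds for every single-peak field with that source. The law of Definition 1 then generates exactly 46 events, the last at about 226 s. The law of Corollary 1 generates at most 51 events, whatever the accuracy $\varepsilon$.

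For comparison, the simulation in [12] converges in about 5 s on a quadratic field. It uses 71 updates in 10 s, with inter-event times as short as 2 ms. The present laws are much slower on this example, and their constants have not been optimized.

## VII. CONCLUSION

The event-triggered forward-velocity architecture can seek a source globally, on any continuous single-peak field, at any probing frequency and with any prescribed dwell time. It can also track a translating field with a known speed bound. For a fixed source, any accuracy of the probing center is reached with $(1+o(1))\log_2(R/a)$ events, and no deterministic law with bounded corrections has a smaller leading constant.

Measurement noise and fields with several peaks are not covered. The exact constant in the tradeoff $1+\Theta(1/\log M)$ remains open.
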